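# The limits of few-ship inequalities for the berth allocation problem with tides

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *berth allocation problem with tides*, $n$ ships are scheduled on $m$ berths so that each ship enters and leaves at high tide. Marenco reinforced a mixed integer formulation of this problem with inequalities on one or two ships and with bounds on the movements per tide. We study how far this approach can go when all the inequalities valid for sub-instances with $k$ ships are also added for free. Fix $\varepsilon>0$ and $L\ge2$, and consider feasible instances in which every ship needs exactly $L$ tidal cycles, $m$ divides $n$, and there are at most $n^2$ tides. If $2\le k\le n^{1-\varepsilon}$ and $m$ lies between a large constant and $n^{\varepsilon/60}$, we show that the smallest branch-and-cut tree proving optimality has $(n/k)^{\Theta(m)}$ nodes. The lower bound allows arbitrary split disjunctions and split cuts, and it applies to any improvement of the root bound. On a second family of instances, it persists after adding capacity inequalities for all low tides.

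*Keywords:* berth allocation problem; tides; branch and cut; lower bounds

## 1. Introduction

The *berth allocation problem* asks where and when each ship calling at a port should be moored [4]. In tidal ports, deep-draft ships can move only during certain time windows, and integer programming formulations of this restriction have been proposed and tightened in [8, 12].

Marenco [12] studied the polytope of one such formulation, with the makespan as objective. He found facet-inducing inequalities involving one or two ships, as well as two families bounding the number of movements per tide. In his experiments, the best selection of these inequalities reduced the average size of the enumeration tree to 14%, although most instances with 16 ships remained unsolved. The natural continuation is to look for inequalities on three, four, or $k$ ships.

In this work we measure the largest possible benefit of that continuation. We give the solver all the inequalities on $k$ ships, and we let it choose the best possible split disjunctions and split cuts, with unrestricted coefficients. Suppose that every ship needs the same fixed number $L\ge 2$ of tidal cycles, that $m$ divides $n$, and that there are at most $n^2$ tides. For $2\le k\le n^{1-\varepsilon}$ and $m$ between a large constant and $n^{\varepsilon/60}$, we show that $(n/k)^{\Theta(m)}$ nodes are necessary and sufficient. Smaller trees cannot improve the root bound at all, and for periodic tides this bound is off by a factor of about $L$. In this range, even complete descriptions of all sub-instances with $n^{0.99}$ ships change the exponent only by a constant factor.

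Our proof uses monotone interpolation, which Pudlák [13] applied to cutting planes and Dash [6] to split cuts. The obstruction in our instances is a pigeonhole principle whose holes are the pairs (berth, time). Cutting plane lower bounds for principles of this kind appear in [3, 7, 11], and [7] also gives monotone circuit lower bounds with an exponent of optimal order for the clique function. These results do not cover branching on general disjunctions with unrestricted coefficients [2]. For that model, the closest work is by Gläser and Pfetsch [10], who turn a tree with $S$ leaves in dimension $D$ into a circuit of size $(DS)^{O(\log D)}$. Because of this overhead, their theorem gives nothing for a fixed number of berths, where the circuit bounds are polynomial in $n$.

We add two ingredients. The first is an interpolation theorem that is polynomial in $S$, at the cost of a small power of the number of test points. The second is an approximation lemma that handles arbitrary inequalities on almost linearly many ships.

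Section 2 recalls the formulation and defines the trees. Section 3 presents the results and proves the upper bound. Sections 4 and 5 prove the lower bound.

## 2. The formulation and its reinforcements

An instance $\mathcal I$ has ships $N=\{1,\dots,n\}$, berths $M=\{1,\dots,m\}$, and tides $T=\{1,\dots,p\}$. Ship $i$ has attention time $a_i>0$. Tide $t$ is the interval $[s_t,e_t]$, with $s_t<e_t<s_{t+1}$. All data are rational, and $\mu:=e_p-s_1$.

In the formulation of [12], ship $i$ stays during $[l_i,r_i]$. The variables $x_{ib}$, $wl_{it}$ and $wr_{it}$ select its berth, its entry tide and its exit tide, and $y_{ij}=1$ forces $i$ to precede $j$. The objective is to minimize $z$ subject to the following constraints, for all distinct $i,j\in N$, $b\in M$ and $t\in T$:

$$\textstyle\sum_{b\in M}x_{ib}=1, \tag{1}$$
$$\textstyle\sum_{t\in T}wl_{it}=\sum_{t\in T}wr_{it}=1, \tag{2}$$
$$l_i+a_i\le r_i\le z, \tag{3}$$
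$$r_i\le l_j+\mu(1-y_{ij}), \tag{4}$$
$$x_{ib}+x_{jb}-1\le y_{ij}+y_{ji}, \tag{5}$$
$$s_t-\mu(1-wl_{it})\le l_i\le e_t+\mu(1-wl_{it}), \tag{6}$$
$$s_t-\mu(1-wr_{it})\le r_i\le e_t+\mu(1-wr_{it}), \tag{7}$$
$$x_{ib},\ y_{ij},\ wl_{it},\ wr_{it}\in\{0,1\}. \tag{8}$$

In the instances of Theorems 2 and 3, every attention time exceeds the length of every tide. The following inequalities from [12] are then valid:

$$\textstyle\sum_{i\in N}wl_{it}\le m,\qquad \sum_{i\in N}wr_{it}\le m\qquad(t\in T). \tag{9}$$

A *$k$-ship inequality* is a valid inequality for the formulation (1)–(8) of a sub-instance that keeps at most $k$ ships, together with all berths and tides. It may involve $z$. A *timing inequality* is one that does not involve $x$ and holds for all solutions of (2)–(4) and (6)–(9). It may involve all the ships. We denote by $\mathcal F_k$ the family of all rational inequalities of these two kinds. For $k\ge2$, this family contains (9) and the linear relaxation of (1)–(8).

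We write the vector of variables as $\xi=(x,\omega)$, where $\omega=(y,wl,wr,l,r,z)$. A *split* is a disjunction "$\pi\xi\le\pi_0$ or $\pi\xi\ge\pi_0+1$", where $(\pi,\pi_0)$ is integral and $\pi$ vanishes on the continuous variables. A *branch-and-cut tree from a family $\mathcal F$* has a polyhedron at each node. The root polyhedron is defined by any finite number of inequalities from $\mathcal F$. An inner node with polyhedron $Q$ is of one of two types:

- a *branching node* has two children, obtained by intersecting $Q$ with the two sides of a split;
- a *cutting node* has one child, obtained by adding a rational inequality that holds on the intersection of $Q$ with each side of some split.

The *bound* of the tree is the infimum of $z$ over the polyhedra at its leaves. This model includes Chvátal–Gomory, Gomory mixed integer, mixed integer rounding, and lift-and-project cuts. The inequalities at the root do not count towards the size.

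## 3. The size of branch-and-cut trees

From now on $n=mq$ for an integer $q$, and $[q]:=\{1,\dots,q\}$. An *$L$-staggering* is a sequence of intervals $[\bar l_t,\bar r_t]$, $t\in[q]$, such that

- each interval has length at least $\max_i a_i$ and rational endpoints lying in tides, and
- $\bar r_t\le\bar l_{t'}$ whenever $t'\ge t+L$.

Put $z_0:=\max_t\bar r_t$. A *timetable* is a map $g:N\to[q]$ taking each value exactly $m$ times. It defines a vector $\omega(g)$ with $l_i=\bar l_{g(i)}$, $r_i=\bar r_{g(i)}$, the corresponding values of $wl$ and $wr$, $z=z_0$, and $y_{ij}=1$ exactly when $g(j)\ge g(i)+L$. This vector satisfies (2)–(4) and (6)–(8).

The following general bound is proved in Section 5.

**Theorem 1.** *For every $\varepsilon>0$ there is $m_0(\varepsilon)$ with the following property. Let $\mathcal I$ have an $L$-staggering, $m\ge m_0(\varepsilon)$ berths and $p\le n^2$ tides. Let $k\ge2$ satisfy*
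$$\rho:=\frac n{kL}\ \ge\ \max\{n^\varepsilon,\ m^{30}\}.$$
*Let $\mathcal F$ consist of $k$-ship inequalities and of inequalities that do not involve $x$ and hold at every $\omega(g)$. Then every branch-and-cut tree from $\mathcal F$ with bound greater than $z_0$ has at least $\rho^{m/1500}$ nodes.*

We call an instance *$L$-uniform* if, for all $i\in N$ and $t,t'\in T$,
$$s_t+a_i>e_{t'}\ \text{ when } t'<t+L,\qquad s_t+a_i\le s_{t'}\ \text{ when } t'\ge t+L.$$
For example, an instance with two-hour tides every 12.4 hours and arbitrary attention times in $(14.4,\,24.8]$ is 2-uniform.

For a feasible $L$-uniform instance, the parameters of [12] are $\sigma_i=p-L$, $\tau_i=L+1$ and, whenever defined, $\delta_{it}=t+L$. Hence the inequalities numbered (16)–(20), (23) and (24) there are 2-ship inequalities, and $\mathcal F_2$ contains all the reinforcements of [12].

**Proposition 1.** *An $L$-uniform instance with $p>qL$ has optimal value $s_{qL+1}$. This bound is attained by*

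*(a) a tree from $\mathcal F_k$ with $O\big(np^2+q(6mn/k)^{m+1}\big)$ nodes, if $m<k\le n$;*

*(b) a tree from the linear relaxation of (1)–(8) with $O\big(np^2+q(8nmL)^{m+1}\big)$ nodes.*

*Proof.* Using the intervals $[s_{(h-1)L+1},s_{hL+1}]$, $h\in[q]$, on every berth gives makespan $s_{qL+1}$. It remains to construct the trees. To *scan* a list of binary variables means to branch on them in turn, always continuing in the child where the variable is 0.

Let $o_{ih}:=\sum_{t=(h-1)L+1}^{hL}wl_{it}$. For $h=1,\dots,q-1$, branch on $\sum_io_{ih}\le m$ or $\sum_io_{ih}\ge m+1$, and continue in the first child. At the end of this path, (2) gives $\sum_i\sum_{t>(q-1)L}wl_{it}\ge m$. Scan these variables, and in each node with $wl_{it}=1$ scan the variables $wr_{it'}$. The last node of each scan is empty. A node with $wl_{it}=wr_{it'}=1$ is empty if $t'<t+L$, and otherwise satisfies $z\ge s_{t'}\ge s_{qL+1}$. This takes $O(np^2)$ nodes.

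We must still close each of the $q-1$ nodes with $\sum_io_{ih}\ge m+1$.

(a) Partition $N$ into $\nu\le 4mn/k+1$ groups of at most $\lfloor k/(m+1)\rfloor$ ships. For each group in turn, branch on whether its sum of $o_{ih}$ is at most 0 or at least 1. Stop when $m+1$ groups are positive or all groups have been examined. This gives at most $(\nu+1)^{m+1}$ end nodes. In each of them, the union $K$ of the positive groups satisfies $|K|\le k$ and $\sum_{i\in K}o_{ih}\ge m+1$. Ships entering within $L$ consecutive tides overlap, so $\sum_{i\in K}o_{ih}\le m$ is a $k$-ship inequality. Thus the node is empty.

(b) Do the same with groups of one ship. End nodes with at most $m$ positive ships are empty, since $o_{ih}\le1$. In the other end nodes, scan for each positive ship $i$ the $L$ variables of $o_{ih}$, and then the variables $x_{ib}$. In each nonempty resulting node, two ships $i,j$ share a berth and enter at tides $t,t'$ with $|t-t'|<L$. Scan $y_{ij}$ and $y_{ji}$. By (5), they cannot both vanish. If $y_{ij}=1$ then $s_t+a_i\le r_i\le l_j\le e_{t'}$, which is impossible, and $y_{ji}=1$ is symmetric. There are at most $3\big((n+1)(L+1)(m+1)\big)^{m+1}$ leaves. ∎

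By (9), some ship enters at tide $q$ or later. Hence $z\ge s_{q+L}$ is a timing inequality, and this bound is available at the root. The next theorem shows that improving it at all is as hard as proving optimality, up to a constant factor in the exponent.

**Theorem 2.** *Let $\varepsilon>0$ and $k,L\ge2$, and let $\mathcal I$ be $L$-uniform with $n=mq$ and $qL<p\le n^2$.*

*(a) If $m\ge m_0(\varepsilon)$ and $n/(kL)\ge\max\{n^\varepsilon,m^{30}\}$, then every tree from $\mathcal F_k$ with bound greater than $s_{q+L}$ has at least $(n/(kL))^{m/1500}$ nodes.*

*(b) There is $m_1(\varepsilon,L)$ such that the following holds if $m_1\le m\le n^{\varepsilon/60}$ and $k\le n^{1-\varepsilon}$. For every $z^*\in(s_{q+L},s_{qL+1}]$, the smallest tree from $\mathcal F_k$ with bound at least $z^*$ has between $(n/k)^{m/3000}$ and $(n/k)^{2m}$ nodes.*

*Proof.* (a) The intervals $[s_t,s_{t+L}]$, $t\in[q]$, form an $L$-staggering with $z_0=s_{q+L}$. Each $\omega(g)$ satisfies (9), and therefore every timing inequality. Apply Theorem 1.

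(b) Put $\nu:=n/k\ge n^\varepsilon\ge m^{60}$. For $m\ge8L$ we have $8m^2L\le\nu^{1/2}$. Thus $n/(kL)\ge\nu^{1/2}$, and part (a) with $\varepsilon/2$ gives the lower bound. For the upper bound, use Proposition 1(a) if $k>m$ and Proposition 1(b) otherwise. Both give $O(n^5+n\nu^{3(m+1)/2})$ nodes. Since $n\le\nu^{1/\varepsilon}$, this is at most $\nu^{2m}$ for large $m$. ∎

For periodic tides with $s_1=0$, the ratio between the optimal value and $s_{q+L}$ is $qL/(q+L-1)$. Part (a) with $k=2$ allows this ratio to be of order $n^{1-\varepsilon}$.

Uniform instances become easy if we add the *capacity inequalities*
$$\sum_{i\in N}\sum_{t'\le t}(wl_{it'}-wr_{it'})\le m\qquad(t\in T), \tag{10}$$
which count the ships moored during the low tide after tide $t$. Indeed, (10) and the 1-ship inequalities $\sum_{t'\le t}wr_{it'}\le\sum_{t'\le t-L}wl_{it'}$ imply $\sum_io_{ih}\le m$, so $O(np^2)$ nodes suffice. This remedy fails when the conflicts occur within the high tides.

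**Theorem 3.** *Let $s_t=t$, $e_t=t+1/4$ and $a_i=5/4$ for all $t$ and $i$. Let $n=mq$ with $q$ even, and let $3q/2<p\le n^2$. The optimal value is $3q/2+1$. If $k\ge2$, $m\ge m_0(\varepsilon)$ and $n/(2k)\ge\max\{n^\varepsilon,m^{30}\}$, then every tree from $\mathcal F_k$ and (10) with bound greater than $q+5/4$ has at least $(n/(2k))^{m/1500}$ nodes.*

*Proof.* If a ship enters at tide $t$, the next ship on its berth cannot leave before time $t+5/2$, and hence not before tide $t+3$. Some berth receives at least $q$ ships, so the makespan is at least $3q/2+1$. The intervals $[t,t+5/4]$ and $[t+5/4,t+3]$ for $t=1,4,7,\dots$ attain this value.

The intervals $[t,t+5/4]$, $t\in[q]$, form a 2-staggering with $z_0=q+5/4$. Every $\omega(g)$ satisfies (9) and (10), so Theorem 1 applies. ∎

## 4. From trees to circuits

In this section all variables are regarded as integer. A *refutation* of a linear system is a tree with only branching nodes, on arbitrary integral disjunctions, in which the polyhedra at all leaves are empty.

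A *monotone real circuit* is an acyclic network of *gates*. Each gate applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two inputs or earlier gates. We call the circuit *Boolean-valued* if its output is always 0 or 1. The encoding in the next lemma follows the idea of the oblivious binary search in [10].

**Lemma 1.** *Let $C_0,\dots,C_J$ be Boolean-valued monotone real circuits with the same underlying graph and $s$ gates. There is a monotone real circuit with at most $3s$ gates that maps $(j,\theta)$ to $2j+C_j(\theta)$ for $j=0,\dots,J$. Its graph depends only on the common graph.*

*Proof.* Fix an increasing bijection $\tau:\mathbb R\to(0,1)$. For each of the at most $2s$ inputs $\theta_r$ in use, compute $j+\tau(\theta_r)$. If a gate applies $\phi_j$ in $C_j$, replace it by the partial function
$$\big(j+\tau(\alpha),\ j+\tau(\alpha')\big)\ \mapsto\ j+\tau\big(\phi_j(\alpha,\alpha')\big).$$
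This function is bounded and nondecreasing on its domain. It extends to $\mathbb R^2$ by taking the supremum over the dominated points of the domain, or 0 if there are none. Finally, compose the output gate with a nondecreasing map sending $j+\tau(c)$ to $2j+c$ for $c\in\{0,1\}$. ∎

The next result uses the certificate form of interpolation from [11]. As in [10], we perform a binary search with the smaller subtree. The difference is that we search over a list of test points and pass only the relevant part of the list to the nested searches.

**Theorem 4.** *Suppose that a system $Ax+B\omega\le c$ in $D$ variables has a refutation with $S$ leaves. Let $Y$ be a nonempty finite list of integral vectors $\omega$, and let $0<\gamma\le1$. There is a monotone real circuit, with one input per row and at most*
$$2(D+5)\,S^{\log_2(1+3/\gamma)}\,|Y|^{\log_2(1+\gamma)}$$
*gates, that outputs 1 on $B\omega$ for every $\omega\in Y$, and outputs 0 on $c-Ax$ for every integral $x$.*

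*Proof.* Let $A_vx+B_v\omega\le c_v$ be the system at node $v$. For each list $Z$ of $2^d$ integral vectors, we construct a Boolean-valued circuit $C_{v,Z}$ that outputs 1 on $B_v\omega$ for $\omega\in Z$, and 0 on $c_v-A_vx$ for integral $x$. Its graph will depend only on $v$ and $d$.

At a leaf, Farkas' lemma gives $\lambda\ge0$ with at most $D+1$ nonzero entries such that $\lambda A_v=0$, $\lambda B_v=0$ and $\lambda c_v<0$. On input $\theta$, the circuit tests whether $\lambda\theta\ge0$. This takes at most $D+1$ gates.

Let $v$ be an inner node with children $v_0$ and $v_1$, having $S_0\le S_1$ leaves below them. Write the row added at $v_0$ as $\pi x+\pi'\omega\le\pi_0$. Order $Z=(\omega_0,\dots,\omega_{2^d-1})$ so that $\beta_j:=\pi'\omega_j$ is nonincreasing in $j$, and put $\sigma(x):=\pi_0-\pi x$. The additional input at $v_0$ equals $\beta_j$ for $\omega_j$ and $\sigma(x)$ for $x$. At $v_1$ it equals $-\beta_j$ and $-\sigma(x)-1$, respectively.

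On input $\theta$, set $J_0:=0$. For $i=0,\dots,d-1$, put $h:=2^{d-i-1}$ and compute
$$J_{i+1}:=2J_i+C_{v_0,Z'}\big(\theta,\beta_{(2J_i+1)h}\big),\qquad Z':=\big(\omega_{(2J_i+1)h},\dots,\omega_{(2J_i+2)h-1}\big).$$
Lemma 1 implements this step. For each value of $J_i$ the last input is a constant, which we absorb into the gates that read it. With $J:=J_d$, the circuit outputs 1 exactly when
$$\big(J\ge1\ \text{ or }\ C_{v_0,(\omega_0)}(\theta,\beta_0)=1\big)\quad\text{and}\quad C_{v_1,Z}(\theta,-\beta_J)=1. \tag{11}$$
All these operations are monotone, since $-\beta_J$ is nondecreasing in $J$.

Let $\theta=B_v\omega_t$. We claim that $t<(J_i+1)2^{d-i}$ for all $i$. A test with outcome 1 leaves this upper bound unchanged. If $t$ is an index of $Z'$, then $\beta_{(2J_i+1)h}\ge\beta_t$ and the outcome is 1 by monotonicity. Hence outcome 0 implies $t<(2J_i+1)h$, which proves the claim. It follows that $t\le J$. If $J=0$ then $t=0$, so the first condition of (11) holds in all cases. The second holds because $-\beta_J\ge-\beta_t$.

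Let $\theta=c_v-A_vx$. A circuit for $v_0$ can output 1 on $(\theta,\beta)$ only if $\beta>\sigma(x)$. By induction on $i$, either $J_i=0$ or $\beta_{J_i2^{d-i}}>\sigma(x)$. Thus the first condition of (11) implies $\beta_J>\sigma(x)$. By integrality $-\beta_J\le-\sigma(x)-1$, so the second condition fails.

It remains to count the gates. Besides the recursive circuits, we use four gates: one for $J_0$, one for $-\beta_J$, and two for (11). Let $\Phi(v,d)$ be the number of gates plus 4. Then
$$\Phi(v,d)\le\Phi(v_1,d)+\Phi(v_0,0)+3\sum_{d'<d}\Phi(v_0,d').$$
Put $\eta:=\log_2(1+3/\gamma)$. We claim that $\Phi(v,d)\le(D+5)S_v^\eta(1+\gamma)^d$, where $S_v$ is the number of leaves below $v$. This holds at the leaves. At an inner node, summing the geometric series gives
$$\Phi(v,d)\le(D+5)(1+\gamma)^d\big(S_1^\eta+(2^\eta-1)S_0^\eta\big)\le(D+5)(1+\gamma)^d(S_0+S_1)^\eta.$$
The last step holds because $(S_0+S_1)^\eta-S_1^\eta$ is nondecreasing in $S_1$, and $S_1\ge S_0$. To finish, pad $Y$ with repetitions to length $2^{\lceil\log_2|Y|\rceil}$ and take the circuit at the root. ∎

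## 5. Proof of the lower bound

We now prove Theorem 1. We use Razborov's approximation method [14], with robust sunflowers in the sense of [1, 15]. Put
$$R:=\rho^{1/30},\qquad w:=\lfloor m/2\rfloor,\qquad \zeta:=e^{-R^2}.$$
The hypotheses give
$$m\le R,\qquad n\le R^{30/\varepsilon},\qquad q/(kL)\ge R^{29}.$$
All the estimates below hold once $m_0$, and therefore $R$, is large enough in terms of $\varepsilon$. In particular, the number of graphs whose vertex set consists of at most $2w$ ships is at most
$$(n+1)^R\,2^{R^2/2}\le e^{R^2/2}. \tag{12}$$

Let $G$ be the set of timetables and $F$ the set of all berth assignments $f:N\to M$, both with the uniform distribution. Let $x(f)$ be the incidence vector of $f$. The *conflict graph* $H_g$ joins distinct ships $i,j$ when $|g(i)-g(j)|<L$. We say that $f$ *colors* a graph if it gives different berths to adjacent ships. If $f$ colors $H_g[K]$, then $(x(f),\omega(g))$ restricts to a feasible solution of the sub-instance with ships $K$.

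Reveal a random timetable one ship at a time. While at most $n/2$ ships are revealed, the next one takes any given value with conditional probability at most $2/q$. Hence
$$\Pr[g\text{ takes prescribed values on }I]\le(2/q)^{|I|}\qquad(|I|\le n/2). \tag{13}$$
Call a graph on a set of ships *large* if it has no isolated vertices and has more than $w$ but at most $2w$ vertices. Such a graph $\Gamma$ contains a forest with more than $w/2$ edges. Revealing parents before their children gives
$$\Pr[\Gamma\subseteq H_g]\le(4L/q)^{w/2}\le\tfrac12R^{-14w}. \tag{14}$$

A random subset $X$ of a finite set $\Omega$ is *$\kappa$-spread* if $\Pr[\Lambda\subseteq X]\le\kappa^{-|\Lambda|}$ for every $\Lambda\subseteq\Omega$. A *$\delta$-random* subset contains each element independently with probability $\delta$. We use the following form of the theorem of Frankston, Kahn, Narayanan and Park.

**Theorem 5** ([9]). *There is an absolute constant $c_0$ with the following property. Let $X$ be $\kappa$-spread and always have at most $\ell$ elements, where $\ell\ge2$. If $c_0\ln\ell/\kappa\le\delta\le1$, then a $\delta$-random subset of $\Omega$ contains a possible value of $X$ with probability at least $1/2$.*

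We apply it with $\ell=n$ and $\delta\kappa\ge R^3/2$. A $\delta$-random set can then be coupled to contain at least $2R^2$ independent $(c_0\ln n/\kappa)$-random sets. So, under these conditions,
$$\Pr[\text{a $\delta$-random set contains no possible value of }X]\le\zeta/4. \tag{15}$$

For any random set $X$, a *$\kappa$-core* is an inclusion-maximal set $\Lambda$ with $\Pr[\Lambda\subseteq X]\ge\kappa^{-|\Lambda|}$. By maximality, $X\setminus\Lambda$ conditioned on $\Lambda\subseteq X$ is $\kappa$-spread.

Consider a family of timetables $g$, each with a set $U_g\subseteq N$. A nonempty subfamily is a *sunflower* if there is a set $U$ of at most $w$ ships such that

- $H_g[U]$ is the same graph $\Gamma$ for all members $g$ of the subfamily, and
- with probability at most $\zeta$, a random $f$ colors $\Gamma$ but colors $H_g[U_g]$ for no member $g$.

The first sunflower lemma deals with the $k$-ship inequalities. The difficulty is that $H_g[K]$ may have polynomially many edges, so a random assignment is very unlikely to color any one of these graphs.

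**Lemma 2.** *Let $K\subseteq N$ with $|K|\le k$, and put $U_g:=K$ for all $g$. Every $G'\subseteq G$ of probability at least $R^{-w}$ contains a sunflower.*

*Proof.* Enlarging $K$ only strengthens the claim, so assume $|K|=\lfloor q/(LR^{20})\rfloor$. This number lies between $\max\{k,R^9\}$ and $n/2$.

Let $X_g:=\{(i,g(i)):i\in K\}$, with $g$ uniform in $G'$. Take a $\kappa$-core $\Lambda$ for $\kappa:=q/(2R)$. It prescribes the values of $g$ on a set $I\subseteq K$. By (13), $R^{-w}\kappa^{-|I|}\le(2/q)^{|I|}$, so $|I|\le w$. Let $G'':=\{g\in G':\Lambda\subseteq X_g\}$. The graph $\Gamma:=H_g[I]$ is the same for all $g\in G''$. We show that $G''$ is a sunflower with $U=I$.

Put $K':=K\setminus I$, and let $W$ be a $\delta$-random subset of $K'\times[q]$ with $\delta:=R^4/q$. By (15), except with probability $\zeta/4$, the set $\Lambda\cup W$ contains $X_g$ for some $g\in G''$.

Let $H(W)$ be the graph on $K$ that joins distinct ships $i,j$ when $\Lambda\cup W$ contains pairs $(i,t)$ and $(j,t')$ with $|t-t'|<L$. If $X_g\subseteq\Lambda\cup W$, then $H_g[K]\subseteq H(W)$. Call $W$ *sparse* if, in $H(W)$,

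1. no edge joins $I$ and $K'$,
2. every vertex of $K'$ has fewer than $m$ neighbors in $K'$, and
3. at most $|K'|/(2m)$ vertices of $K'$ have a neighbor in $K'$.

We claim that $W$ is sparse with probability at least $1/2$. Fix $i\in K$. By Chernoff's bound, $i$ occurs in at most $2R^4$ pairs of $\Lambda\cup W$, except with probability $e^{-R^4/3}$. Given at most $2R^4$ such pairs, the other vertices of $K'$ are adjacent to $i$ independently, and the expected number of neighbors of $i$ in $K'$ is at most
$$|K|\cdot2R^4\cdot2L\delta\le\lambda:=4R^{-12}.$$
So $i$ has at least $j$ neighbors in $K'$ with probability at most $\lambda^j+e^{-R^4/3}$. By union bounds and Markov's inequality, the three conditions fail with probabilities at most $2w\lambda$, $n(\lambda^m+e^{-R^4/3})$ and $4m\lambda$. Their sum is less than $1/2$.

Now fix $f$ on $I$ so that it colors $\Gamma$. Except with probability $me^{-|K'|/(8m)}\le\zeta/2$, a random $f$ assigns at least $|K'|/(2m)$ ships of $K'$ to every berth. Condition on any vector of berth counts with this property. Then $f$ is uniform on $K'$ among the assignments with these counts.

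We couple this distribution with $W$. Draw $W$ conditioned on being sparse. By condition 2, the non-isolated vertices of $H(W)[K']$ can be colored greedily with $m$ berths. By condition 3, the isolated vertices can then be assigned so as to reach the prescribed counts. By condition 1, the resulting $f$ colors $H(W)$. Finally, apply one independent uniform permutation of $K'$ to both $W$ and $f$. This preserves the distribution of $W$ and the fact that $f$ colors $H(W)$, and it makes $f$ uniform among the assignments with the prescribed counts.

In this coupling, $f$ colors $H_g[K]$ for some $g\in G''$ except with probability $2\cdot\zeta/4$. Adding the probability of the excluded counts gives at most $\zeta$. ∎

The second lemma deals with the gates. Call a list $Y$ of timetables *typical* if each large graph is contained in $H_g$ for fewer than $R^{-13w}|Y|$ entries $g$. Repeated entries are treated as distinct. The random labeling in the proof is similar to the one used for matchings in [5].

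**Lemma 3.** *Let $Y$ be typical. Every family of at least $R^{-w}|Y|$ entries $g$ of $Y$, each with a set $U_g$ of $2w$ ships, contains a sunflower.*

*Proof.* Put $v:=2w\le m\le R$, and number the ships of each $U_g$ from 1 to $v$ by nondecreasing value of $g$. As a graph on these positions, $H_g[U_g]$ is determined by giving, for each position, the last position equal or adjacent to it. So there are at most $v^v$ such graphs. Keep the entries with the most frequent one.

A uniform map $\chi:N\to[v]$ sends every ship of $U_g$ to its position with probability $v^{-v}$. Fix a map $\chi$ that does so for at least this fraction of the entries, and keep only those entries. At least $R^{-5w}|Y|$ entries remain.

Let $\Lambda$ be an $R^4$-core of $U_g$, for $g$ uniform among the remaining entries. The family $Y''$ of those with $\Lambda\subseteq U_g$ has at least $R^{-13w}|Y|$ entries. They all have the same graph $H_g[\Lambda]$. Let $U$ be its set of non-isolated vertices, and put $\Gamma:=H_g[U]$. Since $Y$ is typical, $|U|\le w$.

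Fix $f$ on $\Lambda$ so that it colors $\Gamma$, and hence $H_g[\Lambda]$. As $v\le m$, we can choose distinct berths $b_j\notin f(\Lambda)$ for $j\in[v]\setminus\chi(\Lambda)$. Let $\Omega:=\{i:\chi(i)\notin\chi(\Lambda)\}$. This set is disjoint from $\Lambda$ and contains $U_g\setminus\Lambda$ for all $g\in Y''$. The set $\{i\in\Omega:f(i)=b_{\chi(i)}\}$ is a $(1/m)$-random subset of $\Omega$, and $R^4/m\ge R^3$. By (15), except with probability $\zeta/4$, it contains $U_g\setminus\Lambda$ for some $g\in Y''$. In that case $f$ colors $H_g[U_g]$. ∎

A *valuation* is a real function $u$ on the disjoint union of $F$ and $G$. Given $F'\subseteq F$, a set $U\subseteq N$ *covers* $g$ for $(u,F')$ if $u(g)\le u(f)$ for every $f\in F'$ that colors $H_g[U]$. This property is preserved when $U$ grows or $F'$ shrinks. We say that $g$ is *settled* if it is covered by a set of at most $w$ ships.

**Lemma 4.** *For every valuation $u$ and every $F'\subseteq F$, there is $F''\subseteq F'$ with $\Pr[F'\setminus F'']\le e^{-R^2/2}$ and the following property. A family of timetables $g$ that are not settled for $(u,F'')$, each with a set $U_g$ covering it for $(u,F')$, contains no sunflower.*

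*Proof.* For each graph $\Gamma$ on at most $w$ ships and each $\theta\in\mathbb R$, put
$$E(\Gamma,\theta):=\{f\in F':f\text{ colors }\Gamma,\ u(f)<\theta\}.$$
Obtain $F''$ by deleting all those sets $E(\Gamma,\theta)$ whose probability in $F$ is at most $\zeta$. For fixed $\Gamma$ the sets are nested, so by (12) the deleted probability is at most $e^{R^2/2}\zeta=e^{-R^2/2}$.

Suppose that a family as in the statement contains a sunflower, with set $U$ and graph $\Gamma$. Let $g^*$ minimize $u$ over the sunflower. An assignment in $E(\Gamma,u(g^*))$ colors $H_g[U_g]$ for no member $g$, because $U_g$ covers $g$. Hence this set has probability at most $\zeta$ and was deleted. Then $U$ covers $g^*$ for $(u,F'')$, a contradiction. ∎

*Proof of Theorem 1.* Suppose that a tree with fewer than $\rho^{m/1500}=R^{m/50}$ nodes has bound greater than $z_0$.

*Step 1: a refutation.* Add the row $z\le z_0$ at the root, so that all the leaves become empty. Rescale the continuous variables so that every $\omega(g)$ is integral, and regard all the variables as integer. Write each cut as $\alpha\xi\le\alpha_0$ with integral data. Replace its node by a branching on $\alpha\xi\le\alpha_0$ or $\alpha\xi\ge\alpha_0+1$. In the second child, branch on the split that justified the cut, which gives two empty leaves.

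We obtain a refutation with $S\le2R^{m/50}\le R^{w/20}$ leaves, in $D\le3n^3$ variables. By Helly's theorem, each leaf needs at most $D+1$ rows in order to be empty. So we may assume that the root system $Ax+B\omega\le c$ has at most $(D+1)S\le R^w/2$ rows.

*Step 2: the rows.* Each row $r$ defines a valuation by
$$u_r(g):=(B\omega(g))_r,\qquad u_r(f):=(c-Ax(f))_r.$$
The inequality $u_r(g)\le u_r(f)$ says that $(x(f),\omega(g))$ satisfies the row. If the row is a $k$-ship inequality on a set $K$, then $K$ covers every $g$ for $(u_r,F)$. For any other row, the empty set does.

Starting with $F'=F$, apply Lemma 4 to each $u_r$ in turn, each time replacing $F'$ by $F''$. By Lemma 2, the timetables that are not settled for a given row have probability less than $R^{-w}$. Hence the set $G_0$ of timetables settled for all the rows has probability at least $1/2$.

*Step 3: a small circuit.* Let $Y$ consist of $\lceil R^{14w}\rceil$ independent uniform elements of $G_0$. By (14), the number of entries $g$ for which $H_g$ contains a given large graph is binomial with mean at most 2. It reaches $t:=R^{-13w}|Y|\ge R^w$ with probability at most $(2e/t)^t\le e^{-R^2}$. By (12), we can fix a typical $Y$.

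Apply Theorem 4 to the vectors $\omega(g)$, $g\in Y$, with $\gamma=1/50$. Since $\log_2151<8$ and $\log_21.02<1/32$, the number of gates is at most
$$2(D+5)\,S^8\,|Y|^{1/32}\le2(D+5)R^{0.9w}<R^w.$$
Evaluating the circuit on the inputs $u_r$ gives a valuation at every gate. The output valuation equals 1 on $Y$ and 0 on $F$.

*Step 4: the gates.* Process the gates in topological order. We maintain the set $F'$ and a list of *surviving* entries of $Y$, which are settled for all the rows and all the gates processed so far. Initially every entry survives.

Consider a gate with valuation $u$. A surviving entry $g$ is covered, for each of the two predecessors, by a set of at most $w$ ships. Since the gate is nondecreasing, the union of these two sets covers $g$ for $(u,F')$. Enlarge this union to a set $U_g$ of exactly $2w$ ships. Apply Lemma 4, replace $F'$ by $F''$, and discard the entries that are not settled for $u$. By Lemma 3, fewer than $R^{-w}|Y|$ entries are discarded.

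There are fewer than $R^w$ gates, so some entry $g$ survives to the end. It is covered for the output valuation by a set $U$ with $|U|\le w$. The output is 1 on $g$ and 0 on $F$, so no $f\in F'$ colors $H_g[U]$. However, a random $f$ is injective on $U$ with probability at least $2^{-w}$, because $w\le m/2$. The total probability deleted from $F$ is at most $2R^we^{-R^2/2}<2^{-w}$. This is a contradiction. ∎

## 6. Concluding remarks

For uniform instances in the range of Theorem 2(b), we have determined the value of all the inequalities on $k$ ships, up to a constant factor in the exponent. They divide the base of the tree size by $k$, while the exponent remains proportional to the number of berths. Theorem 3 shows that adding the capacity inequalities does not remove this behavior in general.

The hard instances have obvious optimal schedules, so the difficulty lies in the formulation. The lower bounds do not cover additional variables, symmetry breaking, or other inequalities that combine the berth capacity with almost all the ships. These are therefore natural directions for further work.

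Our constants are far from optimal, and the results make no prediction for instances of the sizes tested in [12]. It would be interesting to know whether the true exponent is $(1-o(1))m$.
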